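# On the Universality of Data Selection: Misspecification and Sub-optimality Gap for Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits and episodic MDPs with unique optimal actions and sub-optimality gap $\Delta$, when an arbitrary model class describes the environment only up to a misspecification level $\zeta$. Suppose some algorithm plays sub-optimally fewer than $M$ times in $80M^2$ well-specified rounds. We give a black-box reduction that shows this algorithm only a bounded number of selected rounds. In contextual bandits with $A$ arms, the reduction has regret $O(M^2\log(AK))$ over $K$ rounds whenever $\zeta\le\min\{1/(9M),\Delta/4\}$, with no further assumption on the class. The tolerance $1/M$ is optimal up to logarithmic factors. The reduction also applies to MDPs with arbitrary start states. As a consequence, the high-probability minimax regret of every contextual bandit class in this setting, misspecified or not, is $\Theta(1)$, $\Theta(\log K)$, $\tilde\Theta(\sqrt K)$ or $\Theta(K)$. It is constant exactly when the policy eluder dimension is finite. We show that this classification fails if optimal arms may tie.

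## 1 Introduction

A gap $\Delta$ between the best action and the others permits regret polylogarithmic in the number of rounds $K$. Such bounds are known for linear bandits (Abbasi-Yadkori et al., 2011), for classes of bounded eluder dimension (Foster et al., 2021) and for linear MDPs (He et al., 2021). They assume that the model is exact. When it is accurate only up to an error $\zeta$, the standard bounds acquire a term linear in $K$ (Lattimore et al., 2020; Foster and Rakhlin, 2020). Zhang et al. (2023) showed that in linear bandits the gap removes both this term and the logarithm. Their algorithm regresses only on rounds with a large elliptical bonus, and it has constant high-probability regret when $\zeta\le\tilde O(\Delta/\sqrt d)$.

Their motivation included nonlinear function approximation, for which two questions remain. *Does every gap-dependent guarantee survive misspecification? For which classes is constant regret possible?* An algorithm that sees few rounds cannot notice a small bias, so it would suffice to select the right rounds. But a general class has no elliptical bonus. Moreover, the learner is never told that it has made a *mistake*, that is, played a sub-optimal action.

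In this paper we answer both questions for contextual bandits with unique optimal arms, and we extend the positive results to MDPs. Our contributions are as follows.

- We propose Universal Data Selection (UDS). It turns any algorithm that beats the square-root rate by a fixed constant factor at a *single* horizon into one with logarithmic or constant regret at *every* horizon (Theorem 4.1).
- We deduce that gap-dependent guarantees can always be made robust. A well-specified mistake bound $M$ gives tolerance to misspecification of order $1/M$ (Theorem 5.1). This is optimal up to logarithmic factors (Theorem 6.1).
- We classify all contextual bandit classes into four rates and characterize those with constant regret (Theorem 6.3). The reward functions need not be learnable, which matters because misspecified classes generally are not.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. We omit routine measurability qualifications.

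## 2 Related Work

**Misspecified Bandits and MDPs.** Du et al. (2020a) and Lattimore et al. (2020) showed that linear models amplify misspecification by about $\sqrt d$. Du et al. (2020b) related the tolerable error to the gap and the eluder dimension in deterministic systems. Zhang et al. (2024) extended the constant regret of Zhang et al. (2023) to linear MDPs. Amortila et al. (2024) avoided amplification under coverage conditions. Each of these analyses uses the structure of its setting. The reduction of Liu et al. (2024) concerns errors proportional to an action's sub-optimality, and it starts from an algorithm that is already robust to corruption. Our base algorithm needs no robustness.

**Gap-Dependent Regret for General Classes.** Foster et al. (2021) proved that a bounded eluder dimension (Russo and Van Roy, 2013) suffices for logarithmic regret with adversarial contexts, and that a weaker variant is necessary. They also studied the policy eluder dimension used below. The closest classification is the trichotomy of Raman et al. (2024) for noiseless apple tasting (Helmbold et al., 2000), which is one particular two-action feedback model. Hanneke and Wang (2024) characterized learnability for bandits without contexts.

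**Borrowed Techniques.** Limiting the effect of misspecification by limiting the data is the idea of Zhang et al. (2023). Our experts are those of Littlestone (1988) and Ben-David et al. (2009). Updating an expert only when it is active follows Freund et al. (1997). Our block lower bounds adapt arguments from apple tasting and change detection (Lorden, 1971). To our knowledge, the reduction itself is new.

## 3 Preliminaries of Contextual Bandits and Episodic MDPs

The state space is countable and divided into $H$ layers. The action set is $[A]$. A *model* $f$ specifies a set $\mathcal X_f$ of admissible states, mean rewards $r_f:\mathcal X_f\times[A]\to[0,1]$, and transition laws $P_f(\cdot\mid x,a)$ on the admissible states of the next layer. The learner knows a class $\mathcal F$. The true model $f\in\mathcal F$ is fixed in advance.

In each episode an adversary chooses an admissible start state, *in any layer*, and the learner acts until the end of layer $H$. The adversary also generates the reward noise, which is $\sigma$-sub-Gaussian given the past and the current action. We take $\sigma=1$ unless stated otherwise. The adversary knows $f$, sees the transcript and may randomize. It does not see the learner's private randomness.

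Contextual bandits are the case $H=1$, where states are contexts and episodes are rounds. In a linear bandit, a context is a set of $A$ vectors, and $\mathcal X_f$ consists of the sets on which the gap condition holds.

**Definition 3.1 (Gap).** Throughout, every $f\in\mathcal F$ has a policy $\pi_f$ such that $Q_f^*(x,\pi_f(x))\ge Q_f^*(x,a)+\Delta$ for all $x\in\mathcal X_f$ and $a\ne\pi_f(x)$. Here $Q_f^*$ is the optimal action-value function and $\Delta\in(0,1]$.

An episode is a *mistake* if some action in it differs from $\pi_f$. Let $\mathrm{Mis}(K)$ count the mistakes in $K$ episodes. Let $\mathrm{Regret}(K)$ be the sum of $\max_{a'}Q_f^*(x,a')-Q_f^*(x,a)$ over all steps. Then
$$\Delta\,\mathrm{Mis}(K)\le\mathrm{Regret}(K)\le H^2\,\mathrm{Mis}(K).$$

We describe an algorithm by the law $p(\cdot\mid\tau,x)$ of its action given its transcript $\tau$ and the current state $x$.

**Definition 3.2 (Good algorithm).** An algorithm is *$(n,M,\delta)$-good* for $\mathcal F$ if $\mathbb P(\mathrm{Mis}(n)\ge M)\le\delta$ for every $f\in\mathcal F$ and every adversary. Here $M$ is a positive integer.

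**Definition 3.3 (Policy dimensions).**

- Label the internal nodes of a complete binary tree by states, and the two edges leaving each node by distinct actions. The *Littlestone dimension* $L$ is the supremum of the depths of such trees in which, for every root-to-leaf path, some $f$ admits its states and $\pi_f$ takes its actions.
- States $x_1,\dots,x_m\in\mathcal X_f$ form an *eluder sequence* if there are $g_1,\dots,g_m\in\mathcal F$ such that $g_j$ admits $x_1,\dots,x_j$, and $\pi_{g_j}$ agrees with $\pi_f$ on $x_1,\dots,x_{j-1}$ but not on $x_j$. The *policy eluder dimension* $E$ is the supremum of such $m$ over all $f\in\mathcal F$.

Every path in such a tree is an eluder sequence, so $L\le E$.

An *expert* recommends an action as a function of the states seen so far. A family of experts is a *$T$-cover* if, for every $f$ and every sequence of $T$ states in $\mathcal X_f$, some expert agrees with $\pi_f$ throughout. We allow $T=\infty$.

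**Lemma 3.4.** If $L$ and $\min\{T,E\}$ are finite, there is a $T$-cover of size at most $(A\min\{T,E\}+1)^L$.

## 4 Regret Bound with an Arbitrary Base Algorithm

### 4.1 Algorithm

UDS keeps a *master transcript* $\tau$ of selected episodes. It normally plays the *leader*, which is the action that the base algorithm most likely takes after $\tau$.

An expert that disagrees with the leader opens a *trial*. This is a private copy of the base algorithm, started from $\tau$, which watches the episodes where that expert disagrees. The expert bets that the copy will eventually *object* by requesting an action other than the leader's. Trials reuse the leader's observations, so they cost nothing. In each phase at most one trial is secretly *marked*, and only its objection is acted on.

**Algorithm 1: Universal Data Selection (UDS)**

*Input:* a base algorithm $p$, an integer $M$, and $N$ experts. Initialize $\tau=\emptyset$ and $w_e=1/(4N)$ for each expert $e$. Repeat the following *phase*.

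1. Set $\hat\pi(x)\in\arg\max_a p(a\mid\tau,x)$ and $\Lambda=0$. Privately draw $U$ uniformly from $[0,1)$ and a fair bit $b$.
2. At each step, with current state $x$:
   - (a) Go through the experts $e$ whose recommendation differs from $\hat\pi(x)$. If $e$ has no open trial and $\Lambda<1$, open one with transcript $\tau$ and *stake* $s=\min\{w_e,1-\Lambda\}$. Mark it if $U\in[\Lambda,\Lambda+s)$, and then set $\Lambda\leftarrow\Lambda+s$ and $w_e\leftarrow w_e-s/2$.
   - (b) Each open trial of these experts *joins* the current episode with start state $x$, unless it has already joined.
   - (c) Every open trial that has joined the episode draws an action from $p$, given its own transcript. If this differs from $\hat\pi(x)$, the trial objects. It is then closed, and its expert's weight increases by $3/2$ times its stake.
   - (d) If the marked trial has just objected, go to Step 4. Otherwise play $\hat\pi(x)$ and append the step to every open trial that has joined.
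3. At the end of an episode, close the trials that have completed $M$ episodes. If $\Lambda<1$, continue with Step 2. Otherwise, replace $\tau$ by the marked trial's transcript if $b=0$, and go to Step 5.
4. If $b=0$, play the marked trial's action and let that copy finish the episode. If $b=1$, let a new copy with transcript $\tau$ finish the episode from start state $x$, using fresh randomness. Replace $\tau$ by the transcript of the copy that played.
5. Discard all trials, divide all weights by $5$, and end the phase.

### 4.2 Regret Bound

**Theorem 4.1 (Upper Bound).** Let $M\ge\log(1/\delta)$ and let $p$ be $(80M^2,M,\delta)$-good for $\mathcal F$. Let $K\le\infty$, and run UDS with an $HK$-cover of size $N$. For every $f\in\mathcal F$ and every adversary, with probability at least $1-11\delta$,
$$\mathrm{Mis}(K)\le 900M^2+32M\log N.$$

**Remark 4.2.** The hypothesis concerns one finite horizon. Any $o(\sqrt K)$ regret bound satisfies it for some $M$. A bound $C\,\mathrm{polylog}(K/\delta)$ satisfies it with $M=\tilde O(C/\Delta)$.

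**Remark 4.3.** Suppose each $Q_f^*$ is uniformly within $\Delta/3$ of one of $N$ fixed functions. Their greedy policies form an $\infty$-cover, so the regret is constant. For a bounded Lipschitz family with $d$ parameters, $\log N=\tilde O(d)$. Thus the factor $\log K$ can be removed from any gap-dependent bound for such a family in our protocol, at polynomial cost.

### 4.3 Key Proof Techniques

Let $J=80M$. Detailed proofs are in Appendix A.

**Selection does not bias the base algorithm.** Keeping a trial *because* it objected would distort its data. The mark is instead placed before the trial sees anything.

**Lemma 4.4.** The master transcript is an initial segment of a run of $p$ against a valid adversary for $f$. It grows by at most $M$ episodes per phase.

**Few phases are completed.** The experts start a phase with too little weight to stake a total of $1$, so they can do so only by winning bets. Since the mark is hidden, it falls on a winning bet with constant probability. At an objection, either the trial or the leader is wrong. The bit $b$ charges this error to the master transcript in either case.

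**Lemma 4.5.** With probability at least $1-2\delta$, fewer than $J$ phases are completed.

**The correct expert gains weight quickly.** Its trials see only mistakes of the leader, so a good base algorithm must usually object.

**Lemma 4.6.** Let $t=\lceil 9J+32\log(N/\delta)\rceil$. With probability at least $1-11\delta$, fewer than $J$ phases are completed, and every expert that agrees with $\pi_f$ throughout opens at most $t$ trials.

## 5 Regret Bound under Misspecification

A model $g$ is a *$(\zeta,\xi)$-perturbation* of $f$ if it has the same admissible states, $|r_g-r_f|\le\zeta$ everywhere, and its transition laws are within total variation distance $\xi$ of those of $f$. For bandits we set $\xi=0$.

### 5.1 Algorithm

Given a base algorithm $p$, let $p'$ add an independent standard Gaussian to each reward before passing it to $p$. We run UDS on $p'$ with a cover of $\mathcal F$. The values of $\zeta$ and $\xi$ are not inputs.

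### 5.2 Regret Bound

**Theorem 5.1 (Upper Bound).** Let $\delta\le1/2$ and $M\ge\log(1/\delta)$. Let $p$ be $(80M^2,M,\delta^2)$-good for $\mathcal F$ at noise level $\sigma=\sqrt2$. Suppose the true model is a $(\zeta,\xi)$-perturbation of a member of $\mathcal F$, where
$$\zeta\le\frac1{9M\sqrt H},\qquad \xi\le\frac{\delta}{80M^2H},\qquad H\zeta+H^2\xi\le\frac\Delta4 .$$
With an $HK$-cover of size $N$, with probability at least $1-33\delta$,
$$\mathrm{Mis}(K)\le900M^2+32M\log N.$$
For contextual bandits a suitable cover always exists, and
$$\mathrm{Regret}(K)=O\big(M^2\log(A\min\{K,E\}+2)\big)$$
with an absolute implied constant.

**Remark 5.2.** For any bandit class, a well-specified regret bound $C\,\mathrm{polylog}(K)$ therefore implies logarithmic regret under misspecification of order $\Delta/C$, up to logarithmic factors. The regret is constant if $E<\infty$.

**Remark 5.3.** A particular class can do better. For linear bandits, Zhang et al. (2023) obtain a larger tolerance and a smaller regret. Theorem 6.1 shows that no general theorem can substantially improve our tolerance. UDS maintains $N$ experts and is not computationally efficient in general.

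### 5.3 Key Proof Techniques

Detailed proofs are in Appendix B.

**A finite-horizon guarantee is stable.** The hypothesis of Theorem 4.1 involves only $80M^2$ episodes, so it survives a small perturbation.

**Lemma 5.4.** Under the conditions of Theorem 5.1, $p'$ is $(80M^2,M,3\delta)$-good for the class of all $(\zeta,\xi)$-perturbations of members of $\mathcal F$.

**A good algorithm supplies its own cover.** A noisy reward carries a bounded amount of information, so few mistakes force a simple policy class.

**Lemma 5.5.** If $H=1$ and an $(8M,M,1/4)$-good algorithm exists at some noise level $\sigma\ge1$, then $L\le76M$.

## 6 Lower Bounds

**Theorem 6.1 (Lower Bound).** For every $m\ge3$ and $\zeta\in(0,1/16]$ there is a two-armed bandit class with gap $1/4$ and the following properties.

- (a) For each $\delta$, put $\iota=\log(2m/\delta)$. At noise level $\sqrt2$, some algorithm makes $O(\iota/\zeta+\iota^2)$ mistakes over an infinite horizon, with probability at least $1-\delta$.
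- (b) Every algorithm makes at least $\lfloor\min\{m,\sqrt K\}/3\rfloor$ mistakes with probability more than $1/2$, on some $(\zeta,0)$-perturbation of the class.

**Remark 6.2.** Fix $\delta$ and take $\log m\approx\log^2(1/\zeta)$. Part (a) gives a mistake bound $M$ with $\zeta=O(M^{-1}\log^2M)$. At $K=m^2$, the bound in part (b) exceeds every polynomial in $M$ and $\log K$. So the general threshold is $1/M$, up to logarithmic factors.

We now classify all rates. Let $R_\delta(K)$ be the least $M$ for which a $(K,M,\delta)$-good algorithm exists. Up to a factor $1/\Delta$ and an additive $1$, this is the minimax regret at confidence $1-\delta$.

**Theorem 6.3 (Classification).** Let $\mathcal F$ be any contextual bandit class satisfying Definition 3.1. There is $\delta_0>0$ such that the same one of the following holds for every fixed $\delta\le\delta_0$.

1. $R_\delta(K)=\Theta(1)$. This occurs if and only if $E<\infty$.
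2. $R_\delta(K)=\Theta(\log K)$.
3. $R_\delta(K)=\Omega(\sqrt K)$ and $R_\delta(K)=O(\sqrt{K\log K})$.
4. $R_\delta(K)=\Theta(K)$. This occurs if and only if $L=\infty$.

Here $\delta_0$ may depend on $\mathcal F$, and the implied constants may depend on $\mathcal F$ and $\delta$.

**Remark 6.4.** No class has minimax regret $\log\log K$, $\log^2K$, $K^{1/3}$ or $K^{2/3}$. Perturbations with $\zeta<\Delta/2$ preserve the optimal arms, and hence $E$. So constant regret is possible under such misspecification exactly when it is possible without it.

Zhang et al. (2023) allow several optimal arms. For general classes, uniqueness cannot be dropped.

**Proposition 6.5.** There is a three-armed class with tied optimal arms and minimal positive gap $1/2$ such that, for fixed $\delta\le1/2$, $R_\delta(K)$ is $\Omega(K^{1/3})$ and $O(K^{1/3}\log K)$.

## 7 Conclusion and Future Work

Data selection does not depend on linear structure. With unique optimal arms, it makes every gap-dependent bandit guarantee robust at an essentially optimal tolerance, and it leaves only four possible regret rates. Three questions remain open: whether the overhead $M^2$ can be made linear, whether the reduction can be made oracle-efficient, and what replaces it for MDPs with a fixed start state.

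## Appendix A. Detailed Proof of Theorem 4.1

Fix $f$ and the adversary. We may assume $K<\infty$, since the case $K=\infty$ follows by monotonicity.

We first record how the weights evolve. Let $W_0$ be the total weight at the start of a phase. Let $\Gamma\le\Lambda\le1$ be the total stake of the trials that have objected in it so far. The total weight is then $W_0-\Lambda/2+3\Gamma/2\le W_0+1$, and all weights are positive. By Step 5 and induction, $W_0\le1/4$. Hence
$$\sum_e w_e\le\frac54,\qquad\text{and}\qquad \Lambda=1\ \text{ implies }\ \Gamma\ge\frac16. \tag{1}$$

### A.1 Proof of Lemma 4.4

We construct an adversary for $p$. It privately simulates the original adversary, the environment and UDS, including $U$ and $b$. In a phase with $b=0$, it hands to $p$ the episodes that the marked trial joins. In a phase with $b=1$, it hands to $p$ only the episode of Step 4.

Each episode is handed over before $p$ draws its first action in it. Every action in it is drawn from $p$ and is actually played, and the episode runs to completion. Start states are admissible, transitions follow $P_f$, and the noise is conditionally sub-Gaussian. The adversary is therefore valid.

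At the end of each phase the transcript of $p$ equals $\tau$. At most $M$ episodes are handed over per phase. ∎

### A.2 Proof of Lemma 4.5

Let $D_j$ be the event that phase $j$ is completed. Let $I_j$ indicate that it is completed and adds a mistake to $\tau$. We claim that, conditionally on everything before phase $j$,
$$\mathbb P(I_j=1)\ge\mathbb P(D_j)/24. \tag{2}$$

Consider a *ghost phase* with the same randomness in which no trial is marked. It is independent of $(U,b)$. The real phase coincides with it until the marked trial objects.

Condition on the ghost phase, and let $\Gamma$ be its final total of objecting stakes. The trials occupy disjoint subintervals of $[0,1)$, so the marked trial objects with probability exactly $\Gamma$. If the ghost phase reaches $\Lambda=1$, then $\Gamma\ge1/6$ by (1). If it does not, the real phase can be completed only by an objection of the marked trial. In both cases $D_j$ has conditional probability at most $6\Gamma$.

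Now also condition on a value of $U$ for which the marked trial objects, say at state $x$.

- If $\hat\pi(x)=\pi_f(x)$, the objecting action is wrong. It enters $\tau$ when $b=0$.
- If $\hat\pi(x)\ne\pi_f(x)$, then $p(\pi_f(x)\mid\tau,x)\le1/2$, because another action is at least as likely. When $b=1$, the fresh draw is wrong with probability at least $1/2$.

Thus $I_j=1$ with probability at least $\Gamma/4$ given the ghost phase. This proves (2).

Since $(1-e^{-1})/24>1/40$, inequality (2) bounds the conditional expectation of $\mathbf 1_{D_j}e^{-I_j}$ by $e^{-1/40}$. Iterating and applying Markov's inequality,
$$\mathbb P\Big(D_J\text{ and }\sum_{j\le J}I_j<M\Big)\le e^{M-J/40}=e^{-M}\le\delta .$$
The first $J$ phases contribute at most $80M^2$ episodes to $\tau$. By Lemma 4.4 and the goodness of $p$, we have $\mathbb P(\sum_{j\le J}I_j\ge M)\le\delta$. Hence $\mathbb P(D_J)\le2\delta$. ∎

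### A.3 Proof of Lemma 4.6

Call a transcript *fragile* if some adversary for $f$, continuing from it, makes all of the next $M$ episodes of $p$ mistakes with probability more than $1/8$.

Let $q$ be the probability that one of the first $J$ phases starts from a fragile transcript. Follow the adversary of Lemma 4.4 until the first such phase, and then switch to the continuation above. This forces $M$ mistakes within $JM=80M^2$ episodes with probability at least $q/8$. Hence $q\le8\delta$.

Say that a trial *fails* if it starts from a non-fragile transcript and completes $M$ episodes without objecting, all of them mistakes. Until a trial objects or is discarded, it is a run of $p$ against a valid adversary, as in Lemma 4.4. So, given everything up to its opening, it fails with probability at most $1/8$.

The trials of one expert do not overlap. By the Azuma–Hoeffding inequality, at least $t/4$ of its first $t$ trials fail with probability at most $e^{-t/32}\le\delta/N$. Together with Lemma 4.5, the following hold with probability at least $1-11\delta$:

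- fewer than $J$ phases are completed;
- no phase starts from a fragile transcript;
- for every expert, fewer than $t/4$ of its first $t$ trials fail.

Work on this event. Suppose an expert $e$ agrees with $\pi_f$ throughout and opens a $(t+1)$-st trial. Each episode that its trials join starts at a state where the leader is wrong.

Consider one of its first $t$ trials that does not fail and is not its last in the phase. This trial must object. Its stake is the full weight $w_e$, since otherwise $\Lambda=1$ and no later trial could open. So it doubles $w_e$.

There are at most $J+t/4$ other trials among the first $t$, and each multiplies $w_e$ by at least $1/2$. There are at most $J$ divisions by $5$. Just before trial $t+1$, therefore,
$$\log_2w_e\ge-\log_2(4N)+\frac t2-2J-J\log_25\ge0.17J-2>1 .$$
This contradicts (1). ∎

### A.4 Proof of Theorem 4.1

Work on the event of Lemma 4.6, and let $e$ be an expert that agrees with $\pi_f$ on all visited states.

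Consider a mistake episode that does not complete a phase. The leader is played throughout it, and $\Lambda<1$. At a state where the leader is wrong, $e$ disagrees with it, so a trial of $e$ joins this episode. Each trial joins at most $M$ episodes. Hence
$$\mathrm{Mis}(K)\le Mt+J\le M(720M+32M+32\log N+1)+80M\le900M^2+32M\log N.\qquad∎$$

## Appendix B. Detailed Proof of Theorem 5.1

We use a standard change of measure.

**Lemma B.1.** Suppose two experiments $\mathbb P$ and $\mathbb Q$ differ only in the conditional means of finitely many unit-variance Gaussian observations. Suppose the differences $d_i$ are predictable and always satisfy $\sum_id_i^2\le D$. Then $\mathbb P(G)^2\le e^D\,\mathbb Q(G)$ for every event $G$.

*Proof.* Let $Z_k$ be the likelihood ratio after $k$ observations. Then $Z_k^2\exp(-\sum_{i\le k}d_i^2)$ is a $\mathbb Q$-martingale, so $\mathbb E_{\mathbb Q}Z_k^2\le e^D$. Apply the Cauchy–Schwarz inequality. ∎

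### B.1 Proof of Lemma 3.4

An expert maintains a set $V$ of models, initially $\mathcal F$. At state $x$, let $V^a=\{g\in V:x\in\mathcal X_g,\ \pi_g(x)=a\}$. Call $x$ *ambiguous* if at least two of these sets are nonempty. The *default* action maximizes the Littlestone dimension of $V^a$, where the empty set has dimension $-1$.

An expert is specified by at most $L$ instructions of the form "recommend $a$ at the $i$-th ambiguous state", with $i\le\min\{T,E\}$. Elsewhere it recommends the default. After recommending $a$, it replaces $V$ by $V^a$. There are at most $(A\min\{T,E\}+1)^L$ experts.

Now follow the actions of $\pi_f$. The ambiguous states form an eluder sequence, so there are at most $\min\{T,E\}$ of them. At all other states the default is correct. At most one $V^a$ has the same dimension as $V$, since two would give a deeper tree. So each non-default action lowers the dimension, and $L$ instructions suffice. ∎

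### B.2 Proof of Lemma 5.4

Let $g$ be a perturbation of $f$, and put $n=80M^2$. Backward induction gives $|Q_g^*-Q_f^*|\le H\zeta+H^2\xi\le\Delta/4$. So $\pi_g=\pi_f$, and $g$ has gap $\Delta/2$.

Run $p'$ on $g$ for $n$ episodes against any adversary. We change this experiment in two steps.

First replace $P_g$ by $P_f$. By coupling, this changes every probability by at most $nH\xi\le\delta$.

Now $p$ receives rewards $r_g+\varepsilon+z$, where $\varepsilon$ is the adversary's noise and $z$ is the added Gaussian. Replace these by $r_f+\varepsilon+z$, while still showing $r_g+\varepsilon$ to the original adversary. The result is a run of $p$ on $f$ against a valid adversary with $\sqrt2$-sub-Gaussian noise. There, $M$ mistakes have probability at most $\delta^2$.

Lemma B.1 applies to the second step with $D=nH\zeta^2\le1$. The original probability is therefore at most $\sqrt e\,\delta+\delta\le3\delta$. ∎

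### B.3 Proof of Lemma 5.5

Take a tree as in Definition 3.3, of depth $\ell\ge32M$. Choose a uniformly random path and a model $f$ realizing it, and use standard Gaussian noise.

The adversary walks down the path. It presents the state $x$ at a node exactly when the algorithm's current most likely action at $x$ differs from $\pi_f(x)$. It stops after $8M$ presentations. Let $G$ be the event that it reaches the leaf with fewer than $8M$ presentations.

Each presentation is a mistake with conditional probability at least $1/2$. Goodness and Hoeffding's inequality give $\mathbb P(G^c)\le1/4+e^{-9M/4}\le1/2$.

Let $\mathbb Q$ be the same experiment with rewards that are pure noise. Under $\mathbb Q$, each branch of the path is independent of the past, so each node is presented with conditional probability at least $1/2$. Hence $\mathbb Q(G)\le e^{-\ell/8}$.

Lemma B.1 gives $1/4\le e^{8M-\ell/8}$, so $\ell\le64M+12\le76M$. ∎

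### B.4 Proof of Theorem 5.1

Perturbations preserve admissible states and optimal policies, so a cover of $\mathcal F$ also covers them. By Lemma 5.4, Theorem 4.1 applies to the class of perturbations with confidence parameter $3\delta$. For $H=1$, Lemmas 3.4 and 5.5 give $\log N\le76M\log(A\min\{K,E\}+1)$. ∎

## Appendix C. Proof of Theorem 6.1

The contexts are $i\in[m]$ and the models are indexed by $j\in\{0,\dots,m\}$. For signs $s_{ij}\in\{\pm1\}$, set
$$r_j(i,1)=\tfrac12+\zeta s_{ij},\qquad r_j(i,2)=\mathbf 1\{i=j\}.$$

Let $\ell=\lceil32\log(m+1)\rceil$ and $t=\ell+\lceil1/\zeta\rceil$. We choose signs with the following property.

> $(*)$ For every set $S$ of $t$ contexts and every $j$, fewer than $\ell$ indices $j'\ne j$ have $s_{ij'}\ne s_{ij}$ for at most $t/4$ contexts $i\in S$.

By Hoeffding's inequality and a union bound, independent uniform signs violate $(*)$ with probability at most $(m+1)^{t+\ell+1}e^{-t\ell/8}<1$. So such signs exist.

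**Part (a).** Let $\mathcal L_j$ be the squared loss of model $j$ on all pulls of arm 1 so far. Call $j$ *plausible* if $\mathcal L_j\le\min_{j'}\mathcal L_{j'}+8\iota$.

At context $i$, play arm 1 for the first $B=\lceil32\iota/\zeta\rceil$ visits. After these, call $i$ *heavy*. If index $i$ is not plausible at that moment, play arm 1 there forever. Otherwise *test* $i$: pull arm 2 on the next $\lceil16\iota\rceil$ visits, and afterwards play arm 2 exactly when the mean of these rewards exceeds $1/2$. All tests are correct with probability at least $1-me^{-\iota}=1-\delta/2$.

Let $j^*$ be the true index. On a pull of arm 1, let $d$ be the value of $r_j-r_{j^*}$ and let $\varepsilon$ be the noise. Put $D_j=\sum d^2$. The process $\exp(\frac14\sum\varepsilon d-D_j/16)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, for all $j$ and all times,
$$\mathcal L_j-\mathcal L_{j^*}=D_j-2\sum\varepsilon d\ge D_j/2-8\iota .$$
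So $j^*$ is always plausible, and every plausible $j$ has $D_j\le32\iota$.

Each heavy context with $s_{ij}\ne s_{ij^*}$ contributes at least $4\zeta^2B$ to $D_j$. A plausible $j$ therefore has at most $1/(4\zeta)\le t/4$ such contexts. Apply $(*)$ to the first $t$ heavy contexts. Afterwards at most $\ell$ indices can ever be plausible.

Hence there are at most $t+\ell$ tests, and the number of mistakes is at most
$$B+(t+\ell)\lceil16\iota\rceil=O(\iota/\zeta+\iota^2).$$

**Part (b).** Perturb every model so that arm 1 has mean $1/2$ everywhere, and use standard Gaussian noise. Let $B=\lfloor\min\{m,\sqrt K\}/3\rfloor$, which we may assume is positive. Present contexts $1,\dots,3B$ in blocks of $B$ rounds.

Let $G_i$ be the event that arm 2 is pulled fewer than $B$ times before block $i$ and at least once in it. If the algorithm is $(K,B,1/2)$-good, then $\mathbb P_i(G_i)\ge1/2$ under model $i$. Models $i$ and $0$ give the same observations until the first pull of arm 2 in block $i$, so $\mathbb P_0(G_i)\ge1/2$.

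At most $B$ of the events $G_i$ can occur together. This gives $3B/2\le B$, a contradiction. ∎

## Appendix D. Proof of Theorem 6.3

**Lemma D.1.** Fix $\delta\in(0,1)$. If $L<\infty$, then $R_\delta(K)=O(\sqrt{K\log K})$. If $E<\infty$, then $R_\delta(K)=O(1)$.

*Proof.* Take the cover of Lemma 3.4, with $T=\infty$ in the second case, and let $N$ be its size. Put $\eta=\Delta/10$, $c=\Delta^2/(20A)$ and $\iota=\log(2N^2/\delta)$.

To *explore* means to play a uniformly random arm and add its reward to the score $S_e$ of each expert that recommended it. Suppose $e$ recommends the optimal arm $a^*$ and $e'$ recommends $a\ne a^*$. Exploring multiplies $\exp(\eta(S_{e'}-S_e))$ by a factor whose mean is at most
$$1+\frac{e^{\eta r_f(x,a)+\eta^2/2}+e^{-\eta r_f(x,a^*)+\eta^2/2}-2}{A}\le1+\frac{5\eta^2-\eta\Delta}{A}=1-c. \tag{3}$$
Here we used $e^z\le1+z+z^2$ for $|z|\le1$. Below, each process indexed by $e$ is stopped just before the first wrong recommendation of $e$.

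*First claim.* Explore with probability $\mu=\sqrt{\log K/K}$. Otherwise play the plurality arm under the weights $\exp(\eta S_e)$. Let $\Phi_e=\sum_{e'}\exp(\eta(S_{e'}-S_e))\ge1$, and let $Y$ count the rounds in which the plurality arm is wrong.

In those rounds, wrong experts hold at least half of the weight. By (3), $\Phi_e\exp(\mu cY/2)$ is a supermartingale started at $N$. Ville's inequality and a union bound over $e$ give $Y\le2\iota/(\mu c)$ with probability at least $1-\delta/2$. By Markov's inequality, there are at most $2\mu K/\delta$ explorations with probability at least $1-\delta/2$. Since $\iota=O(\log K)$, the claim follows.

*Second claim.* Explore whenever the surviving experts disagree, and otherwise follow them. Eliminate $e'$ once $\eta(S_e-S_{e'})>\iota$ for some $e$.

Let $Y_{ee'}$ count the explorations at which $e$ and $e'$ disagree. By (3) and Ville's inequality, with probability at least $1-\delta$, the correct expert $e$ satisfies $\eta(S_{e'}-S_e)\le\iota-cY_{ee'}$ for all $e'$ at all times. So $e$ survives, and $e'$ is eliminated once $Y_{ee'}>2\iota/c$. There are at most $N(2\iota/c+1)$ explorations and no other mistakes. ∎

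**Lemma D.2.** If $E=\infty$, then $R_\delta(K)=\Omega(\log K)$ for every fixed $\delta<1$.

*Proof.* Put $B=\lfloor\frac12\log K\rfloor$ and $m=\lfloor K/B\rfloor$. Start from a sufficiently long eluder sequence of pairs $(x_i,g_i)$, and divide $[0,1]^A$ into cubes of side at most $K^{-1/2}$.

Keep the first pair. Among the later pairs, keep those whose reward vectors at the first context lie in the most popular cube. Repeat with the next remaining pair. This yields an eluder sequence of length $m+1$ such that, with $g=g_{m+1}$,
$$|r_{g_i}(x_j,a)-r_g(x_j,a)|\le K^{-1/2}\qquad\text{for all }j<i\text{ and all }a.$$

Present $x_1,\dots,x_m$ in blocks of $B$ rounds with standard Gaussian noise. Under $g_i$, stop after block $i$. Let $G_i$ be the event that the learner departs from $\pi_g$ fewer than $B$ times before block $i$ and at least once in it.

A $(K,B,\delta)$-good algorithm has $\mathbb P_{g_i}(G_i)\ge1-\delta$. Lemma B.1 then gives $\mathbb P_g(G_i)\ge(1-\delta)^2e^{-B-1}$. At most $B$ of these events occur together, so $m(1-\delta)^2\le Be^{B+1}$. This is false for large $K$. ∎

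*Proof of Theorem 6.3.* If $L=\infty$, Lemma 5.5 gives $R_\delta(K)>\lfloor K/8\rfloor$ for $\delta\le1/4$, which is case 4. If $E<\infty$, Lemma D.1 gives case 1. Now let $L<\infty$ and $E=\infty$.

Suppose that for every $\delta>0$ there is an $(80M^2,M,\delta)$-good algorithm for some $M\ge\log(1/\delta)$. Theorem 4.1 and Lemma 3.4 give $R_{11\delta}(K)=O(\log K)$ for every $\delta$. With Lemma D.2, this is case 2.

Otherwise there is $\delta_0$ for which no such $M$ exists. Then $R_\delta(K)>\lfloor\sqrt{K/80}\rfloor$ for all $\delta\le\delta_0$ and all large $K$. With Lemma D.1, this is case 3. ∎

## Appendix E. Proof of Proposition 6.5

Contexts are arranged in infinitely many infinite rows. A context is *ordinary*, a *trap* or *special*, with mean reward vectors
$$(\tfrac12,\tfrac12,0),\qquad(1,0,0),\qquad(\tfrac12,0,1)$$
respectively. A model makes at most one row entirely special and places at most one trap in each other row. All remaining contexts are ordinary. A mistake is a pull of a non-optimal arm.

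**Lower bound.** Let $B=\lfloor(K/3)^{1/3}\rfloor$, and suppose an algorithm is $(K,B,1/2)$-good. Present $3B^2$ rows in turn, showing $B$ distinct contexts from each, with standard Gaussian noise.

Under $\mathbb P_0$, each row has an independent uniformly random trap among the contexts shown. Under $\mathbb P_i$, row $i$ is special instead. Let $G_{ij}$ be the event that fewer than $B$ mistakes precede row $i$, and that the first departure from arm 1 in row $i$ is at position $j$. Goodness gives $\sum_j\mathbb P_i(G_{ij})\ge1/2$.

Under $\mathbb P_0$, given that the trap of row $i$ is at position $j$, the event $G_{ij}$ has probability $\mathbb P_i(G_{ij})$. So with $\mathbb P_0$-probability at least $1/(2B)$, the event $G_{ij}$ occurs with $j$ equal to the trap position. This is a mistake, so it can happen in at most $B$ rows. Hence $3B^2/(2B)\le B$, a contradiction.

**Upper bound.** Let $B=\lceil K^{1/3}\rceil\ge4$ and $\ell=\lceil C\log K\rceil$ for a large constant $C$. *Flag* a context if its first $\ell$ rewards from arm 1 have mean above $3/4$. In each row proceed as follows.

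1. Play arm 1 for the first $B$ visits.
2. Then, at unflagged contexts, play arm 2 with probability $1/B$. Otherwise play arm 1.
3. After $4\ell$ pulls of arm 2, commit to arm 3 if their mean is below $3/16$, and to arm 1 otherwise.

By sub-Gaussian and Chernoff bounds, the following hold with probability at least $1-1/K$. All flagging decisions are correct. Each trap receives at most $\ell$ pulls of arm 2. The noise in each mean of Step 3 is below $1/8$ in absolute value. On this event all commitments are correct.

At most $K/B$ rows pass Step 1. In each of them, the expected number of pulls of arm 2 at the trap before its $\ell$-th pull of arm 1 is at most $\ell/(B-1)$. The special row costs at most $B+4\ell B$ mistakes in expectation. The expected total is therefore $O(\ell K/B^2+\ell B)=O(K^{1/3}\log K)$, and Markov's inequality completes the proof. ∎
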